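# Invertibility of differentiated Cayley-type retractions on the Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract** The Cayley retraction, its diagonal Padé extensions and the canonical exponential on the Stiefel manifold $\mathrm{St}(n,p)$ all have the form $R_X(Z)=r(W_Z)X$, where $W_Z$ is skew-symmetric. We ask for which $r$ the differentiated retraction is an isomorphism for every step $Z$. For $2\le p\le n-2$, and for retractions that are rational or have dense image, we prove that this holds if and only if an explicit scalar condition is satisfied. The condition does not involve $n$ or $p$, and it makes $R_X$ a diffeomorphism onto the image of the Cayley retraction. It fails for the Padé retractions of degree at least two and for the exponential. For each of these we find a radius $\rho$ such that $R_X$ is a diffeomorphism on the ball $\|W_Z\|_2<\rho$ in all dimensions, and we show that this radius is optimal for $2\le p\le n-2$. Finally, for $p\le n-2$, a rational $r$ of degree $m$ with everywhere invertible transport has odd degree and order at most $m+1$. For every odd $m$ we attain this order with a retraction that also satisfies the Ring-Wirth nonexpansive condition.

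**Keywords** Riemannian optimization, Stiefel manifold, retraction, vector transport, Cayley transform, Padé approximant, order barrier

**Mathematics Subject Classification (2020)** 41A20 53C22 65F60 65K05

## 1 Introduction

We consider retractions and vector transports for the problem

$$\min f(X)\quad\text{s.t.}\quad X\in \mathrm{St}(n,p)=\{X\in\mathbb R^{n\times p}\mid X^\top X=I\}.$$

Let $[X,X_\perp]$ be an orthogonal matrix. A tangent vector at $X$ can be written as $Z=X\Omega+X_\perp K$ with $\Omega^\top=-\Omega$. It satisfies $Z=W_ZX$, where

$$W_Z=[X,X_\perp]\begin{bmatrix}\Omega&-K^\top\\K&0\end{bmatrix}[X,X_\perp]^\top. \tag{1}$$

Several standard retractions apply a scalar function to this matrix:

$$R_X(Z)=r(W_Z)X. \tag{2}$$

The choice $r(z)=e^z$ gives the Riemannian exponential of the canonical metric [4], and $r(z)=(2+z)/(2-z)$ gives the Cayley retraction [18]. Zhu [19] built a conjugate gradient method on two vector transports for the latter, namely the differentiated retraction $\mathcal T^R_Z=\mathrm DR_X(Z)$ and the isometry $Y\mapsto r(W_Z)Y$. He also proposed diagonal Padé approximants as higher-order choices of $r$; see further [20], and [5] for a different high-order construction.

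In [19, Section 3.2], Zhu notes that the differentiated Cayley retraction has full rank on some interval of steplengths around zero, and leaves open whether rank is lost for longer steps. The issue matters beyond conjugate gradients. Quasi-Newton updates use the inverse of a transport [7, 15], and at a singular step the pullback $f\circ R_X$ can have a critical point that does not come from a critical point of $f$ [11]. For the Cayley retraction rank is in fact never lost, since it has a smooth closed-form inverse on

$$\mathcal U_X=\{X'\in\mathrm{St}(n,p)\mid \det(I+X^\top X')\ne0\}.$$

See [8, 10, 21], and [9] for recent conditioning bounds. The exponential, in contrast, has conjugate points. Its injectivity radius was bounded below in [14], and bounded above by about $0.913\pi$ for $2\le p\le n-2$ in [2, 16].

This raises a question that, to our knowledge, has not been studied. Which retractions (2) share the invertibility of the Cayley retraction, and how accurate can they be? We make three contributions.

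First, let $2\le p\le n-2$, and assume that $r$ is rational or that $R_X$ has dense image. Write $r(\mathrm i\theta)=e^{\mathrm i\phi(\theta)}$. Theorem 1 shows that $\mathcal T^R_Z$ is invertible for all $Z$ if and only if $\phi$ is a diffeomorphism of $\mathbb R$ onto $(-\pi,\pi)$ and

$$\frac{\tan(\phi(s)/2)}{s}-\frac1{s^2\phi'(s)}<\frac1{t\sin\phi(t)}\qquad\text{for all }s,t>0. \tag{3}$$

In that case $R_X$ is a diffeomorphism onto $\mathcal U_X$ on every Stiefel manifold. Within this class, therefore, local invertibility on $\mathrm{St}(4,2)$ implies global injectivity in all dimensions.

Second, Theorem 2 gives a safe range of steps for each Padé retraction of degree at least two and for the exponential, sharp when $2\le p\le n-2$. In particular, the canonical exponential is a diffeomorphism on the ball $\|W_Z\|_2<2.0287\ldots$. For $n\ge2p$ this ball contains vectors of Riemannian length $2\sqrt p$. For $p\ge3$ the result thus cannot follow from any bound on the injectivity radius.

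Third, for $p\le n-2$, invertibility for all steps limits a rational $r$ of degree $m$ to odd $m$ and to order $m+1$, whereas the Padé order is $2m$ (Theorem 3). Theorem 4 attains this bound for every odd $m$. The new retractions satisfy the Ring-Wirth condition and, for fixed $m$, have the leading low-rank cost of the Cayley retraction.

Section 2 collects preliminaries. The criterion is proved in Section 3. Section 4 treats the Padé retractions and the exponential, Section 5 treats the order barrier, and the last section concludes.

## 2 Preliminaries on spectral retractions

By (1), the map $Z\mapsto W_Z$ is a linear bijection from $T_X\mathrm{St}(n,p)$ onto

$$\mathfrak m_X=\{W\in\mathbb R^{n\times n}\mid W^\top=-W,\ X_\perp^\top WX_\perp=0\}.$$

We write the spectral decomposition of a real skew-symmetric matrix as $W=\sum_s \mathrm is\,E_s$, where the $s$ are real and the $E_s$ are Hermitian projectors.

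**Definition 1** *A phase is a smooth odd function $\phi:\mathbb R\to\mathbb R$ with $\phi'(0)=1$. Its spectral retraction is (2) with $r(W)=\sum_se^{\mathrm i\phi(s)}E_s$. The retraction is rational of degree $m$ if $e^{\mathrm i\phi(\theta)}=r(\mathrm i\theta)$ for a real rational function $r$ of degree $m$. It has order $q$ if $\phi(\theta)=\theta+O(\theta^{q+1})$.*

The degree of a rational function is the larger of the degrees of its coprime numerator and denominator. The matrix $r(W)$ is real and orthogonal, depends smoothly on $W$, and equals $I+W+O(\|W\|^2)$. Hence (2) is a retraction in the sense of [1]. If it has order $q$, it agrees with the canonical exponential up to $O(\|Z\|^{q+1})$. Since $R_{UX}(UZ)=UR_X(Z)$ for orthogonal $U$, the properties studied below do not depend on $X$.

The first lemma is a direct extension of [19, Lemmas 2 and 3].

**Lemma 1** *The mapping $\mathcal T_Z(Y)=r(W_Z)Y$ is an isometric vector transport associated with (2). If $|\phi'|\le1$, then the differentiated retraction satisfies the Ring-Wirth nonexpansive condition*

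$$\|\mathcal T^R_{\alpha Z}(Z)\|_F\le\|Z\|_F\qquad\text{for all }\alpha,\ X,\ Z. \tag{4}$$

**Proof** An orthogonal matrix $Q$ maps $T_X\mathrm{St}(n,p)$ isometrically onto $T_{QX}\mathrm{St}(n,p)$, which gives the first claim. Differentiating $r(\alpha W_Z)X$ and using $W_ZX=Z$, we get

$$\mathcal T^R_{\alpha Z}(Z)=\sum_s\phi'(\alpha s)e^{\mathrm i\phi(\alpha s)}E_sZ,$$

and (4) follows. □

For $W=\sum_s\mathrm is\,E_s$ and $W'=\sum_t\mathrm it\,E'_t$, define

$$L_{W,W'}(\Delta)=\sum_{s,t}g(s,t)E_s\Delta E'_t,\qquad g(s,t)=\frac{1-e^{\mathrm i(\phi(t)-\phi(s))}}{\mathrm i(s-t)},\quad g(s,s)=\phi'(s).$$

**Lemma 2** *For real skew-symmetric $W$, $W'$ and $\Delta$,*

$$r(W)^\top\mathrm Dr(W)[\Delta]=L_{W,W}(\Delta),\qquad r(W)^\top r(W')-I=L_{W,W'}(W'-W).$$

*The first of these matrices is real and skew-symmetric.*

**Proof** The first identity is the Daleckii-Krein formula [3, Section V.3] multiplied by $r(W)^\top=\sum_se^{-\mathrm i\phi(s)}E_s$. Skew-symmetry follows by differentiating $r(W)^\top r(W)=I$. For the second identity, multiply by $E_s$ on the left and by $E'_t$ on the right. Both sides become $(e^{\mathrm i(\phi(t)-\phi(s))}-1)E_sE'_t$. □

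**Definition 2** *Let $0<\rho\le\infty$. A phase is admissible on $(-\rho,\rho)$ if $\phi'>0$ and $|\phi|<\pi$ on this interval.*

**Lemma 3** *Let $p\le n-2$, and suppose that $\mathcal T^R_Z$ is invertible for every $Z$. Then $\phi$ is admissible on $\mathbb R$. If moreover the retraction is rational or has dense image, then $\phi(\mathbb R)=(-\pi,\pi)$.*

**Proof** Take $Z=\theta we_1^\top$, where $w$ is a unit vector with $X^\top w=0$. The first column of $R_X(Z)$ is $\cos\phi(\theta)\,Xe_1+\sin\phi(\theta)\,w$, and the other columns are those of $X$. Varying $\theta$ shows that $\phi'\ne0$. Rotating $w$, which is possible since $n-p\ge2$, shows that $\sin\phi(\theta)\ne0$ for $\theta\ne0$. Thus $\phi$ is admissible and increases to a limit $\phi_*\in(0,\pi]$.

If $r$ is rational, then $e^{\mathrm i\phi_*}=r(\infty)$ is real, so $\phi_*=\pi$. If $\phi_*<\pi$, then $\|R_X(Z)-X\|_2\le2\sin(\phi_*/2)<2$ for all $Z$, and the image misses a neighborhood of $-X$. □

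The next fact is known [10, 21]. We include its short proof.

**Lemma 4** *If $|\phi|<\pi$ on $\mathbb R$, then the image of $R_X$ lies in $\mathcal U_X$. The image of the Cayley retraction equals $\mathcal U_X$. In particular, $\mathcal U_X$ is connected.*

**Proof** Let $X'=r(W_Z)X$. If $X^\top X'v=-v$ for a unit vector $v$, then $X'v=-Xv$. So $r(W_Z)$ has the eigenvalue $-1$, which is excluded by $|\phi|<\pi$.

Conversely, let $X'\in\mathcal U_X$, $M=X^\top X'$ and $N=X_\perp^\top X'$. Put

$$K=2N(I+M)^{-1},\qquad \Omega=2(I+M)^{-\top}(M-M^\top)(I+M)^{-1}.$$

Using $M^\top M+N^\top N=I$, we find that the matrix (1) satisfies $W_Z(X+X')=2(X'-X)$. This says that the Cayley retraction maps $Z$ to $X'$. □

## 3 A criterion for invertibility

In Sections 3.1 to 3.3 we assume that $\phi$ is admissible on $(-\rho,\rho)$, and $s,t$ denote points of this interval.

### 3.1 A kernel identity

By admissibility $g(s,t)\ne0$, so $L_{W,W'}$ is invertible whenever $\|W\|_2,\|W'\|_2<\rho$. Put

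$$k(s,t)=\operatorname{Re}\frac1{g(s,t)}=\frac{s-t}2\cot\frac{\phi(s)-\phi(t)}2,\qquad k(s,s)=\frac1{\phi'(s)}.$$

This kernel is negative when $|\phi(s)-\phi(t)|>\pi$. We will show that the zero block in (1) allows us to modify it by terms that are linear in $s$ or in $t$.

Throughout, we write $x=\tan(\phi(s)/2)$ and $y=\tan(\phi(t)/2)$. The map $s\mapsto x$ is an odd increasing diffeomorphism onto its image. We can therefore define an odd function $G$ by

$$G(x)=\frac{1+x^2}{2s},\qquad s\ne0.$$

Denote the two sides of (3) by

$$A(s)=\frac{\tan(\phi(s)/2)}s-\frac1{s^2\phi'(s)},\qquad B(t)=\frac1{t\sin\phi(t)}.$$

Since $\mathrm dx/\mathrm ds=(1+x^2)\phi'(s)/2$ and $\sin\phi(s)=2x/(1+x^2)$, we have

$$G'(x)=A(s),\qquad G(x)/x=B(s), \tag{5}$$

$$B(s)-A(s)=\frac{\cot\phi(s)}s+\frac1{s^2\phi'(s)}=\frac{(s\sin\phi(s))'}{s^2\phi'(s)\sin\phi(s)}. \tag{6}$$

In particular, for $s>0$ we have $B'(s)<0$ exactly where $A(s)<B(s)$, and this is the case for small $s$.

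Let $G[x,y]=(G(x)-G(y))/(x-y)$ and $G[x,x]=G'(x)$.

**Lemma 5** *For $st\ne0$,*

$$k(s,t)=\tfrac12(sy+tx)-st\,G[x,y]. \tag{7}$$

**Proof** For $s\ne t$ we have $2k(s,t)=(s-t)(1+xy)/(x-y)$, and

$$(s-t)(1+xy)-(sy+tx)(x-y)=s(1+y^2)-t(1+x^2)=2st\,(G(y)-G(x)).$$

The case $s=t$ follows by continuity. □

### 3.2 A sufficient condition

The following lemma proves full rank and injectivity by one argument.

**Lemma 6** *Suppose that there is a constant $\kappa$ with*

$$A(s)\le\kappa<B(s)\qquad\text{for all }s\in(0,\rho). \tag{8}$$

*Then, for all $n\ge p\ge1$, the map $R_X$ is a diffeomorphism of $\{Z\mid\|W_Z\|_2<\rho\}$ onto an open subset of $\mathrm{St}(n,p)$.*

**Proof** It suffices to prove that $R_X$ is an injective immersion on this ball. Let $Z$ and $Z'$ lie in the ball, and consider two situations.

(a) $\mathrm DR_X(Z)[Y]=0$. Put $W=W'=W_Z$ and $\Delta=W_Y$.

(b) $R_X(Z)=R_X(Z')$. Put $W=W_Z$, $W'=W_{Z'}$ and $\Delta=W'-W$.

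In both cases we must show that $\Delta=0$, or equivalently that $\Gamma=L_{W,W'}(\Delta)$ vanishes.

By Lemma 2, $\Gamma$ is real and $\Gamma X=0$. In case (a) $\Gamma$ is skew-symmetric, and in case (b) $I+\Gamma$ is an orthogonal matrix fixing $X$. Either way $\Gamma^\top X=0$ too. Hence $\Gamma=X_\perp CX_\perp^\top$ for some $C$. As $W$, $W'$ and $\Delta$ belong to $\mathfrak m_X$, it follows that

$$\operatorname{tr}(\Gamma^\top\Delta)=0,\qquad \Gamma^\top W\Gamma=0,\qquad \Gamma W'\Gamma^\top=0.$$

Set $\mu_{st}=\|E_s\Gamma E'_t\|_F^2\ge0$. Expand the first identity using $E_s\Delta E_t'=E_s\Gamma E'_t/g(s,t)$ and take the real part. Multiply the second identity by $E'_t$ and the third by $E_s$, and take traces. This gives

$$\sum_{s,t}k(s,t)\mu_{st}=0,\qquad \sum_ss\,\mu_{st}=0\ \text{ for each }t,\qquad \sum_tt\,\mu_{st}=0\ \text{ for each }s. \tag{9}$$

Define $\tilde k(s,t)=k(s,t)-\frac12(sy+tx)+\kappa st$. Since $x$ depends only on $s$ and $y$ only on $t$, (9) implies

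$$\sum_{s,t}\tilde k(s,t)\mu_{st}=0. \tag{10}$$

By (7), $\tilde k(s,t)=st(\kappa-G[x,y])$ for $st\ne0$. We examine its sign.

- If $st>0$, then $G[x,y]\le\kappa$ by (5), (8), the evenness of $G'$ and the mean value theorem. So $\tilde k(s,t)\ge0$.
- If $st<0$, then
$$G[x,y]=\frac{|x|B(|s|)+|y|B(|t|)}{|x|+|y|}>\kappa,$$
so $\tilde k(s,t)>0$.
- If $st=0$, then $\tilde k(s,t)=k(s,t)>0$, because $k(0,t)=k(t,0)=t/(2y)$ for $t\neq0$ and $k(0,0)=1$.

By (10), $\mu_{st}=0$ whenever $st\le0$. But (9) also gives $\sum_{s,t}st\,\mu_{st}=0$, so the remaining $\mu_{st}$ vanish as well. Hence $\Gamma=0$. □

### 3.3 Singular steps

For $s,t\in(0,\rho)$ define the continuous function

$$\Phi(s,t)=2\,\frac{G(x)+G(y)}{x+y}-A(s)-A(t).$$

By (5), $\Phi(s,s)=2(B(s)-A(s))$.

**Lemma 7** *Let $2\le p\le n-2$. If $\Phi(s,t)=0$, then $\mathcal T^R_Z$ is singular for some $Z$ with $\|W_Z\|_2=\max\{s,t\}$.*

**Proof** Let $W=\operatorname{diag}(sJ,tJ,0)\in\mathbb R^{n\times n}$, where $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. Regard $\mathbb R^4$ as the span of the first four coordinate vectors. Choose a unit eigenvector $v_1$ of the first block for the eigenvalue $\mathrm is$, and a unit eigenvector $v_2$ of the second block for $-\mathrm it$. Then $v_1,v_2,\bar v_1,\bar v_2$ are orthonormal. Put

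$$v=\sqrt{\omega_1}\,v_1+\sqrt{\omega_2}\,v_2,\qquad \omega_1=\frac t{s+t},\quad \omega_2=\frac s{s+t}.$$

Since $v$ is a unit vector orthogonal to $\bar v$, we can write $v=(w_1+\mathrm iw_2)/\sqrt2$ with orthonormal $w_1,w_2\in\mathbb R^4$. The equality $\omega_1s=\omega_2t$ gives $v^*Wv=0$, that is, $w_1^\top Ww_2=0$.

Let $X_\perp$ consist of $w_1$, $w_2$ and $n-p-2$ coordinate vectors orthogonal to $\mathbb R^4$. This is possible because $0\le n-p-2\le n-4$. Choose $X$ so that $[X,X_\perp]$ is orthogonal. Then $W\in\mathfrak m_X$, so $W=W_Z$ for some $Z$.

Now set

$$\Gamma=w_1w_2^\top-w_2w_1^\top=\mathrm i(vv^*-\bar v\bar v^*),\qquad \Delta=L_{W,W}^{-1}(\Gamma).$$

The invertible map $L_{W,W}$ preserves the space of real skew-symmetric matrices supported on $\mathbb R^4$. So $\Delta$ is a nonzero matrix of this kind. Computing in the basis $v_1,v_2,\bar v_1,\bar v_2$, we get

$$2w_1^\top\Delta w_2=\operatorname{tr}(\Gamma^\top\Delta)=2\left(\omega_1^2k(s,s)+2\omega_1\omega_2k(s,-t)+\omega_2^2k(-t,-t)\right).$$

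Substitute (7). The contributions of its first term cancel because $\omega_1s=\omega_2t$, and what remains is

$$w_1^\top\Delta w_2=\Big(\frac{st}{s+t}\Big)^2\Phi(s,t)=0.$$

Thus $\Delta\in\mathfrak m_X$, and $\Delta=W_Y$ for some $Y\ne0$. By Lemma 2, $\mathcal T^R_Z(Y)=r(W)\Gamma X=0$. □

### 3.4 The criterion

We can now prove the main result.

**Theorem 1** *Let $2\le p\le n-2$, and let $R$ be a spectral retraction on $\mathrm{St}(n,p)$ that is rational or has dense image. The following statements are equivalent.*

*(i) On this manifold, $\mathcal T^R_Z$ is an isomorphism for every $Z$.*

*(ii) $\phi'>0$, $\phi(\mathbb R)=(-\pi,\pi)$, and inequality (3) holds.*

*(iii) On every Stiefel manifold, the spectral retraction with phase $\phi$ maps the tangent space at $X$ diffeomorphically onto $\mathcal U_X$.*

**Proof** Clearly (iii) implies (i).

Assume (i). Lemma 3 gives $\phi'>0$ and $\phi(\mathbb R)=(-\pi,\pi)$, so $G$ is defined on $\mathbb R\setminus\{0\}$. By Lemma 7, $\Phi$ has no zero in $(0,\infty)^2$. As $\Phi(s,s)>0$ for small $s$, we have $\Phi>0$ everywhere. By (6), $B$ then decreases strictly to a limit $\kappa\ge0$.

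By (5), $G(y)/y\to\kappa$ as $y\to\infty$, and hence $G[l,2l]\to\kappa$ as $l\to\infty$. The mean value theorem provides points $y_l\to\infty$ with $G'(y_l)\to\kappa$. Fix $s>0$ and pass to the limit in

$$2\,\frac{G(x)+G(y_l)}{x+y_l}-A(s)-G'(y_l)>0.$$

We obtain $A(s)\le\kappa$. Since $\kappa<B(t)$ for all $t>0$, (3) follows.

Assume (ii). Taking $s=t$ in (3) shows that $B$ is strictly decreasing, so (8) holds with $\rho=\infty$ and $\kappa=\inf B$. By Lemmas 4 and 6, $R_X$ is a diffeomorphism onto an open subset of the connected set $\mathcal U_X$. It remains to show that this subset is closed in $\mathcal U_X$.

Let $R_X(Z_l)\to X'\in\mathcal U_X$ and write $W_l=W_{Z_l}$. It is enough to prove that $\{W_l\}$ is bounded. Otherwise, along a subsequence,

$$\|W_l\|_2\to\infty,\qquad r(W_l)\to Q,\qquad W_l/\|W_l\|_2\to \widehat W\in\mathfrak m_X\setminus\{0\},$$

where $QX=X'$. Since $1+e^{\mathrm i\phi(\theta)}\to0$ as $|\theta|\to\infty$,

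$$\frac{\|(I+r(W_l))W_l\|_2}{\|W_l\|_2}\le\max_{|\theta|\le\|W_l\|_2}\frac{|\theta|\,|1+e^{\mathrm i\phi(\theta)}|}{\|W_l\|_2}\to0.$$

Hence $(I+Q)\widehat W=0$. By skew-symmetry, $\widehat W=NCN^\top$ for some $C$, where the columns of $N$ form a basis of $\ker(I+Q)$.

This kernel contains no nonzero vector of the form $Xv$, because $X^\top(I+Q)X=I+X^\top X'$ is invertible. So $X_\perp^\top N$ has full column rank. Now $X_\perp^\top\widehat WX_\perp=0$ forces $C=0$, contradicting $\widehat W\ne0$. □

**Remark 1** *For the Cayley retraction, $\phi(\theta)=2\arctan(\theta/2)$, and (3) reads $\frac14-s^{-2}<\frac14+t^{-2}$. Taking $\kappa=\frac14$ gives $\tilde k\equiv1$.*

**Remark 2** *Inequality (3) does not follow from the other two conditions in (ii). Consider*

$$r(z)=\frac{24+12z-z^3}{24-12z+z^3},\qquad \tan\frac{\phi(\theta)}2=\frac\theta2+\frac{\theta^3}{24}.$$

*This phase is a diffeomorphism onto $(-\pi,\pi)$. Hence $\mathcal T^R_Z$ is always invertible on spheres, by the formula in the proof of Lemma 3, and on orthogonal groups, because $g\ne0$. However, $B(s)\to\infty$ as $s\to\infty$, so $B$ is not decreasing. The transport therefore loses rank on every $\mathrm{St}(n,p)$ with $2\le p\le n-2$.*

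## 4 The Padé retractions and the exponential

Let $\phi_m$ be the phase of the diagonal Padé approximant $r_m$ of degree $m$ to $e^z$, which has order $2m$. Let $\phi_\infty(\theta)=\theta$. From now on we write $\lambda=\theta/2$ and $u=\lambda^2$.

We recall two classical facts. First, $r_m(2z)=b_m(z)/b_m(-z)$, where the reverse Bessel polynomials $b_m$ satisfy

$$b_0=1,\qquad b_1=1+z,\qquad b_m=(2m-1)b_{m-1}+z^2b_{m-2}. \tag{11}$$

Second, by the sum of squares formula for spherical Bessel functions [13, Section 10.49(iv)],

$$D_m(\lambda):=|b_m(\mathrm i\lambda)|^2=\sum_{l=0}^m\frac{(2l)!\,(m+l)!}{4^l\,(l!)^2\,(m-l)!}\,\lambda^{2(m-l)}.$$

Thus $D_m$ is monic and increasing for $\lambda>0$, with $D_m(0)=((2m-1)!!)^2$.

We have $\phi_m(\theta)=2\arg b_m(\mathrm i\lambda)$. It follows that $D_m(\lambda)\phi_m'(\theta)$ is a polynomial in $\lambda$ of degree at most $2m-2$. Since $\phi_m'=1+O(\lambda^{2m})$, this polynomial is $D_m-\lambda^{2m}$. So

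$$\phi'_m(\theta)=1-\varepsilon_m(\lambda),\qquad \varepsilon_m(\lambda)=\lambda^{2m}/D_m(\lambda)\in[0,1), \tag{12}$$

which is the maximally flat delay property of [17]. By Lemma 1, all Padé retractions satisfy (4).

**Theorem 2** *Let $m\in\{2,3,\dots\}\cup\{\infty\}$, and let $\rho_m$ be the smallest positive critical point of $\theta\sin\phi_m(\theta)$. The spectral retraction with phase $\phi_m$ has the following properties.*

*(i) For all $n\ge p\ge1$, it maps $\{Z\mid\|W_Z\|_2<\rho_m\}$ diffeomorphically onto an open set.*

*(ii) For $2\le p\le n-2$, the transport $\mathcal T^R_Z$ is singular at some $Z$ with $\|W_Z\|_2=\rho_m$.*

*Moreover, $\rho_\infty\le\rho_m<\sqrt6$. The number $\rho_\infty=2.0287\ldots$ is the first positive root of $\theta+\tan\theta=0$, and $\rho_2=\sqrt{6\sqrt3-6}=2.0957\ldots$.*

**Proof** We claim that on $(0,\sqrt6\,]$ we have $\phi_m<\pi$ and $A$ is increasing, and that $B<A$ at $\theta=\sqrt6$. On this interval $u\le3/2$. Suppose first that $m$ is finite.

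By (11), $\tan(\phi_m(\theta)/2)$ is the $m$th convergent of Lambert's continued fraction for $\tan\lambda$:

$$\tan\frac{\phi_m(\theta)}2=\frac\lambda{\tau_1},\qquad \tau_m=2m-1,\quad \tau_l=2l-1-\frac u{\tau_{l+1}}.$$

Backward induction shows that $\tau_l\ge2$ for $l\ge2$, that $\tau_1\ge1/4$, and that each $\tau_l$ is nonincreasing in $u$. Hence the tangent stays finite, so $\phi_m<\pi$, and $\tan(\phi_m(\theta)/2)/\theta$ is nondecreasing.

Next, for $m\ge2$,

$$(m+1)\varepsilon_m\le\frac{(m+1)(3/2)^m}{((2m-1)!!)^2}\le\frac34.$$

Also $\lambda\varepsilon_m'\le2m\varepsilon_m$, because $D_m$ is increasing. Therefore

$$\frac{\mathrm d}{\mathrm d\lambda}\big(\lambda^2(1-\varepsilon_m)\big)\ge2\lambda\big(1-(m+1)\varepsilon_m\big)>0.$$

By (12), $\theta^2\phi'_m(\theta)$ is increasing, and hence so is $A$.

At $\theta=\sqrt6$, the bound $\tau_2\le3$ gives $\tau_1\le1/2$. So $\tan(\phi_m/2)\ge\sqrt6$ and $\cot\phi_m\le-5/(2\sqrt6)$. As $\phi'_m\ge3/4$, (6) yields

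$$B(\sqrt6)-A(\sqrt6)\le-\frac5{12}+\frac29<0.$$

For $m=\infty$, the function $A(\theta)=\tan(\theta/2)/\theta-\theta^{-2}$ is increasing on $(0,\pi)$, and the last estimate still holds because $\tan(\sqrt6/2)>\sqrt6$. This proves the claim.

By (6), $\rho_m$ is the first positive zero of $B-A$, and it lies in $(0,\sqrt6)$. On $(0,\rho_m)$ the function $B$ strictly decreases and $A$ increases. So (8) holds with $\kappa=A(\rho_m)=B(\rho_m)$, and Lemma 6 gives (i). Since $\phi_m$ is admissible on $(-\sqrt6,\sqrt6)$ and $\Phi(\rho_m,\rho_m)=0$, Lemma 7 gives (ii).

From $\phi_m'\le1$ and $\phi_m(\theta)\le\theta$ we get $\theta^2(B-A)\ge\theta\cot\theta+1$ on $(0,\sqrt6\,]$, with equality for $m=\infty$. This identifies $\rho_\infty$ and proves $\rho_m\ge\rho_\infty$. Finally,

$$\theta\sin\phi_2(\theta)=\frac{12u(3-u)}{9+3u+u^2},$$

whose positive critical point satisfies $2u^2+6u-9=0$. This gives $\rho_2$. □

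**Remark 3** *The safe range can be checked on $Z$ itself. For a complex unit vector $(v,w)$ in the block coordinates of (1), the quadratic form of $W_Z$ has modulus*

$$|\operatorname{Im}(v^*\Omega v+2w^*Kv)|\le\sqrt{\|v\|^2+4\|w\|^2}\,\|v\|\,\|Z\|_2\le\tfrac2{\sqrt3}\|Z\|_2.$$

*Since $W_Z$ is normal, $\|W_Z\|_2\le\frac2{\sqrt3}\|Z\|_2$. So every step with $\|Z\|_2\le1.75$ lies in the ball of Theorem 2, for all $m$, $n$ and $p$.*

**Remark 4** *For $m=\infty$, the singular step in (ii) has canonical length $\sqrt2\rho_\infty\approx0.913\pi$. Conjugate points at this length are due to Absil and Mataigne [2] and to Stoye and Zimmermann [16]. The new statement for the exponential is (i). It asserts injectivity on the spectral ball, but not that the corresponding geodesics are shortest.*

## 5 Rational retractions of maximal order

By Theorem 2, for $2\le p\le n-2$ the Cayley retraction is the only Padé retraction with everywhere invertible transport. We now determine how much order must be given up to keep this property.

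We regard $x(\lambda)=\tan(\phi(2\lambda)/2)$ as a function of $\lambda$. The retraction has order $q$ exactly when $x(\lambda)=\tan\lambda+O(\lambda^{q+1})$. We will use the partial fraction expansion

$$T(u):=\frac{\tan\lambda}\lambda=\sum_{l\ge1}\frac2{u_l-u},\qquad u_l=\left(l-\tfrac12\right)^2\pi^2. \tag{13}$$

### 5.1 An order barrier

The next bound resembles the Nørsett-Wolfbrandt barrier [12] for approximations to $e^z$ with only real poles, although the hypothesis is different. Its proof uses a positivity argument familiar from Gaussian quadrature.

**Theorem 3** *Let $p\le n-2$, and let $R$ be a rational spectral retraction of degree $m$ and order $q$ on $\mathrm{St}(n,p)$. If $\mathcal T^R_Z$ is invertible for every $Z$, then $m$ is odd and $q\le m+1$.*

**Proof** We have $\mathrm ix(\lambda)=(r(2\mathrm i\lambda)-1)/(r(2\mathrm i\lambda)+1)$. So $x$ is an odd real rational function of degree $m$, and we can write $x=\lambda\,a(u)/d(u)$ with coprime real polynomials satisfying $a(0)=d(0)=1$.

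By Lemma 3, $x$ has no real pole and tends to infinity with $\lambda$. Hence $d>0$ on $[0,\infty)$ and $\deg d\le j:=\deg a$. In particular $m=2j+1$.

If $q\ge m+2$, then $a/d-T=O(\lambda^{2j+3})$. So the Taylor coefficient of $u^{j+1}$ in $dT-a$ vanishes. But $a$ and $d$ have degree at most $j$, and by (13) this coefficient equals

$$2\sum_{l\ge1}\frac{d(u_l)}{u_l^{\,j+2}}>0,$$

a contradiction. □

### 5.2 Retractions attaining the barrier

For $m=1$ the Cayley retraction attains the bound. For $m=2j+1$ with $j\ge1$, introduce the variable

$$\xi=\frac{ju}{1+ju}\in[0,1),\qquad u=\frac{\xi}{j(1-\xi)}.$$

Expand $T(u)=\sum_{i\ge0}c_i\xi^i$ near $\xi=0$, and truncate this series:

$$F(\xi)=\sum_{i=0}^jc_i\xi^i,\qquad x(\lambda)=\lambda F(\xi),\qquad r(2\mathrm i\lambda)=\frac{1+\mathrm ix(\lambda)}{1-\mathrm ix(\lambda)}. \tag{14}$$

For $j=1$ we have $F=1+\xi/3$, and the result is

$$r(z)=\frac{12+6z-3z^2-2z^3}{12-6z-3z^2+2z^3}.$$

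**Theorem 4** *For each $j\ge1$, (14) defines a rational spectral retraction of degree $2j+1$ and order $2j+2$. On every Stiefel manifold, $R_X$ is a diffeomorphism from the tangent space onto $\mathcal U_X$, and the Ring-Wirth condition (4) holds.*

**Proof** Substituting $u=\xi/(j(1-\xi))$ in (13), we obtain $c_0=1$ and

$$c_i=\sum_{l\ge1}\frac2{ju_l^2}\Big(1+\frac1{ju_l}\Big)^{i-1}>0,\qquad i\ge1.$$

Since $\sum_l2/u_l^2=T'(0)=1/3$ and $u_l>2$, it follows that

$$c_i\le\frac{\sqrt e}{3j}<\frac5{9j},\qquad 1\le i\le j. \tag{15}$$

Because $c_j>0$ and $F(1)>0$, the function $x$ has degree exactly $2j+1$. From $F-T=O(u^{j+1})$ we get $x-\tan\lambda=O(\lambda^{2j+3})$, so the order is $2j+2$. Moreover $x\ge\lambda$ for $\lambda\ge0$, and

$$x'(\lambda)=F+2\xi(1-\xi)F'\ge1.$$

Thus $\phi(\theta)=2\arctan x(\theta/2)$ is a phase with $\phi'>0$ and $\phi(\mathbb R)=(-\pi,\pi)$.

To verify (3), put $\kappa=F(1)/4$. For $\lambda>0$ we have $G(x)=(1+x^2)/(4\lambda)$, so

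$$G(x)-\kappa x=\frac{1-H}{4\lambda},\qquad H=uF(\xi)\big(F(1)-F(\xi)\big)=\frac{F(\xi)}j\sum_{i=1}^jc_i(\xi+\xi^2+\dots+\xi^i).$$

The function $H$ is nonnegative and increasing in $\xi$. By (15),

$$H<\frac{14}9\cdot\frac{5(j+1)}{18j}\le\frac{70}{81}<1.$$

Hence $G(x)-\kappa x$ is positive and decreasing for $x>0$. By (5) this means $A\le\kappa<B$, which gives (3). The diffeomorphism property now follows from the implication (ii) $\Rightarrow$ (iii) of Theorem 1.

Finally, $\phi'(2\lambda)=x'/(1+x^2)$. By Lemma 1, it remains to prove $x'\le1+x^2$, that is,

$$F+2\xi(1-\xi)F'\le1+\frac\xi{j(1-\xi)}F^2,\qquad 0\le\xi<1. \tag{16}$$

If $F$ is replaced by the full series $\sum_ic_i\xi^i$, then (16) becomes the identity $\tan'=1+\tan^2$. So the two sides of (16) have the same Taylor coefficients up to $\xi^j$. The left side has only one further term, namely $-2jc_j\xi^{j+1}$. The right side has nonnegative Taylor coefficients, and its series converges on $[0,1)$. This proves (16). □

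### 5.3 Low-rank formulae and comparison

Write $W_Z=UV^\top$ with $U,V\in\mathbb R^{n\times2p}$, as in [18, 19]. Put $M=V^\top U$ and $h(z)=(r(z)-1)/z$. The eigenvalues of $M$ lie on the imaginary axis, where a rational $r$ as in Definition 1 has no pole. The standard identity $h(UV^\top)U=Uh(V^\top U)$, valid for any such matrix function [6, Chapter 1], gives

$$R_X(\alpha Z)=X+\alpha Uh(\alpha M)V^\top X,$$

$$\mathcal T^R_{\alpha Z}(Z)=Ur'(\alpha M)V^\top X,\qquad \mathcal T_{\alpha Z}(Z)=Ur(\alpha M)V^\top X.$$

The operations involving $n$ are the same as for the Cayley retraction. The degree $m$ contributes only $O(mp^3)$ flops.

Table 1 summarizes the results. The safe radius is the largest $\rho$ such that $R_X$ is a diffeomorphism on $\|W_Z\|_2<\rho$. All the listed retractions satisfy (4) and have the isometric transport of Lemma 1.

**Table 1** Spectral retractions on $\mathrm{St}(n,p)$ for $2\le p\le n-2$

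| Retraction | Degree | Order | Safe radius |
|---|---|---|---|
| Cayley | $1$ | $2$ | $\infty$ |
| Padé, $m=2$ | $2$ | $4$ | $\sqrt{6\sqrt3-6}$ |
| Padé, $m\ge3$ | $m$ | $2m$ | $\rho_m\in[\rho_\infty,\sqrt6)$ |
| Canonical exponential | not rational | exact | $\rho_\infty=2.0287\ldots$ |
| Formula (14) | $2j+1$ | $2j+2$ | $\infty$ |

## 6 Conclusions

We have characterized the spectral retractions whose differentiated transport never loses rank, for $2\le p\le n-2$ and among those that are rational or have dense image. The characterization is a scalar condition independent of the dimensions, and it implies global injectivity. The same argument gives the exact safe radius of the Padé retractions and of the canonical exponential in this range of dimensions. For rational retractions with everywhere invertible transport and $p\le n-2$, the degree $m$ must be odd and the best order is $m+1$. This order is compatible with the Ring-Wirth condition.

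For nonrational phases with $\sup\phi<\pi$, Lemmas 6 and 7 give a sufficient and a necessary condition, but we have not obtained a characterization. We also have no closed-form inverse for the retractions (14), and we have not tested whether their higher order speeds up optimization algorithms in practice.

## References

[1] Absil, P.-A., Mahony, R., Sepulchre, R.: Optimization Algorithms on Matrix Manifolds. Princeton University Press, Princeton, NJ (2008)

[2] Absil, P.-A., Mataigne, S.: The ultimate upper bound on the injectivity radius of the Stiefel manifold. arXiv:2403.02079 (2024)

[3] Bhatia, R.: Matrix Analysis. Springer, New York (1997)

[4] Edelman, A., Arias, T.A., Smith, S.T.: The geometry of algorithms with orthogonality constraints. SIAM J. Matrix Anal. Appl. 20, 303-353 (1998)

[5] Gawlik, E.S., Leok, M.: High-order retractions on matrix manifolds using projected polynomials. SIAM J. Matrix Anal. Appl. 39, 801-828 (2018)

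[6] Higham, N.J.: Functions of Matrices: Theory and Computation. SIAM, Philadelphia, PA (2008)

[7] Huang, W., Gallivan, K.A., Absil, P.-A.: A Broyden class of quasi-Newton methods for Riemannian optimization. SIAM J. Optim. 25, 1660-1685 (2015)

[8] Jauch, M., Hoff, P.D., Dunson, D.B.: Random orthogonal matrices and the Cayley transform. Bernoulli 26, 1560-1586 (2020)

[9] Jensen, R., Zimmermann, R.: Conditioning and interpolation error bounds for second-order Stiefel retractions with closed-form inverses. arXiv:2608.28073 (2026)

[10] Kaneko, T., Fiori, S., Tanaka, T.: Empirical arithmetic averaging over the compact Stiefel manifold. IEEE Trans. Signal Process. 61, 883-894 (2013)

[11] Lezcano-Casado, M.: Trivializations for gradient-based optimization on manifolds. In: Advances in Neural Information Processing Systems 32 (2019)

[12] Nørsett, S.P., Wolfbrandt, A.: Attainable order of rational approximations to the exponential function with only real poles. BIT 17, 200-208 (1977)

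[13] Olver, F.W.J., Lozier, D.W., Boisvert, R.F., Clark, C.W. (eds.): NIST Handbook of Mathematical Functions. Cambridge University Press, Cambridge (2010)

[14] Rentmeesters, Q.: Algorithms for data fitting on some common homogeneous spaces. Ph.D. thesis, Université catholique de Louvain (2013)

[15] Ring, W., Wirth, B.: Optimization methods on Riemannian manifolds and their application to shape space. SIAM J. Optim. 22, 596-627 (2012)

[16] Stoye, J., Zimmermann, R.: On the injectivity radius of the Stiefel manifold: numerical investigations and an explicit construction of a cut point at short distance. arXiv:2403.03782 (2024)

[17] Thomson, W.E.: Delay networks having maximally flat frequency characteristics. Proc. IEE, Part III 96, 487-490 (1949)

[18] Wen, Z., Yin, W.: A feasible method for optimization with orthogonality constraints. Math. Program. 142, 397-434 (2013)

[19] Zhu, X.: A Riemannian conjugate gradient method for optimization on the Stiefel manifold. Comput. Optim. Appl. 67, 73-110 (2017)

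[20] Zhu, X., Duan, C.: On matrix exponentials and their approximations related to optimization on the Stiefel manifold. Optim. Lett. 13, 1069-1083 (2019)

[21] Zhu, X., Sato, H.: Riemannian conjugate gradient methods with inverse retraction. Comput. Optim. Appl. 77, 779-810 (2020)
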